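# The Approximability of Online Matching with Controllable Fares and Wages

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform sets prices on two sides. Fares determine how likely customers are to arrive, and wages determine how likely suppliers are to join. When only the arriving side is priced and demand has a monotone hazard rate, a convex program attains half of the optimal reward [Hikima *et al.*, 2022]. We study the problem in which both sides are priced in advance from finite menus, suppliers join independently, and the matching is made online with reusable resources. If the probabilities within each menu differ by a factor of at most $R$, we give a randomized $O(\log R/\log\log R)$-approximation. This ratio is optimal up to a constant under the Unique Games Conjecture, even for logistic response curves. For arbitrary menus and input length $N$, we give a randomized $O(\log^6N)$-approximation. Every constant ratio is NP-hard, and some ratio $(\log N)^{c}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The difficulty comes from committing to both sides at once: if fares may be announced after the suppliers have joined, a quarter of the optimum can be earned in polynomial time.

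## 1 Introduction

Ride-sharing and crowdsourcing platforms use prices to decide who enters the market and then match those who enter. Hikima *et al.* [2022] formalized this as *Online Matching with Controllable Rewards and Arrival probabilities* (OM-CRA). The platform announces a price for each participant group and period. Participants arrive with price-dependent probabilities and are assigned online to reusable resources. The objective is non-convex, but under a monotone hazard rate assumption a convex relaxation yields half of the optimum.

That model takes the resources as given. In its ride-sharing application the platform sets fares and every taxi is present. In its crowdsourcing application it sets wages and every task is present. A platform that owns neither side has to set fares and wages together. We call this problem *Online Matching with Controllable Fares and Wages* (OM-CFW).

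Two difficulties arise. (i) A match requires both parties, so its probability is bounded by a product of two controlled quantities, and the convexity behind OM-CRA is lost. (ii) Prices at neighboring nodes must be coordinated, but coordinated nodes compete for the same capacity.

We determine what these difficulties cost. Let $N$ be the input length, and let $R$ bound the ratio of any two probabilities in one price menu.

1. **Bounded range.** There is a randomized polynomial-time $O(\log R/\log\log R)$-approximation (Theorem 4). Under the Unique Games Conjecture, a proof of which was recently announced [OpenAI, 2026], improving this by more than a constant factor is NP-hard for every large fixed $R$ (Theorem 10).
2. **Arbitrary finite menus.** There is a randomized polynomial-time $O(\log^6N)$-approximation (Theorem 8). Every constant ratio is NP-hard. For some $c>0$, the ratio $(\log N)^c$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ (Theorem 11).
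3. **Staggered announcements.** Suppose the platform may see who has joined before it announces fares. Then a polynomial-time policy earns a quarter of the optimum, even against a benchmark with fully adaptive fares (Theorem 1).

The algorithms allow reusable resources, arbitrary match rewards, and response curves of any shape. The hard instances use match-dependent rewards, non-reusable resources, and a single logistic curve.

**Notation.** An $\alpha$-approximation has expected reward at least $1/\alpha$ times the optimum. We write $(z)_+=\max\{z,0\}$, and $\log$ has base two.

## 2 Related Works

### 2.1 Matching with Prices

OM-CRA builds on online matching with known time-varying arrivals [Alaei *et al.*, 2012] and reusable resources [Dickerson *et al.*, 2018]. We use the attenuation idea from these works in Theorem 1.

With prices on one side, constant guarantees are also known for batch matching [Hikima *et al.*, 2021], tasks with larger budgets [Hikima *et al.*, 2023], and two-stage matching [Feng *et al.*, 2022]. In stationary vehicle-sharing networks, optimal static prices solve a convex program [Elmachtoub and Shi, 2026].

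Prices on both sides have been studied for queues with large arrival rates [Varma *et al.*, 2019], facility location [Alijani *et al.*, 2017], and stationary markets [Cohen, 2026]. These works price flows of agents. We know of no earlier approximability result for the two-sided problem on a general compatibility graph whose individual nodes may be absent.

### 2.2 Pricing and Constraint Satisfaction

In graph pricing, prices are placed on vertices and revenue is collected on edges. This problem has a constant approximation for nonnegative prices [Balcan and Blum, 2007]. With negative prices it has none under the Unique Games Conjecture [Popat and Wu, 2012], which is the earlier result closest in spirit to our hardness theorems. Their payoffs come from a sharp budget on each edge, whereas ours come from smooth response curves at the nodes. Our reductions start from the results of Khot *et al.* [2007] and Raz [1998].

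**Optimization Methods.** Kindler *et al.* [2016] approximate two-variable constraint problems with $k$ labels within $O(k/\log k)$ by semidefinite programming. Theorem 4 uses their idea that correlated Gaussian rounding gains a logarithmic factor. We implement it by exponential tilting, which also controls the matching capacities. The shared randomness in Lemma 5 follows Kleinberg and Tardos [2002].

For large label sets, general two-variable problems have no polylogarithmic approximation unless NP has quasi-polynomial algorithms [Raz, 1998]. Theorem 8 avoids this barrier through two structural properties of prices, Lemmas 6 and 7.

## 3 Problem Formulation

### 3.1 Matching Procedure

**Notation.** Let $U$ be the resources, $V$ the participant groups, and $T=\{1,\dots,t_{\max}\}$ the periods. A *request* is a pair $b=(v,t)$, and $t_b=t$ is its period. Let $B$ be the set of possible requests and $E\subseteq U\times B$ the compatibility graph. Edge $(u,b)$ has a reward $w_{ub}$ of either sign and an integer duration $c_{ub}\ge1$.

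Resource $u$ has a finite menu of wages $y$, with joining probabilities $a_u(y)\in(0,1]$. Request $b$ has a finite menu of fares $x$, with arrival probabilities $p_b(x)\in(0,r_b]$. Here $\sum_{b:t_b=t}r_b\le1$ for each $t$.

**System Procedure.**

- (I) The platform fixes all wages $y_u$ and fares $x_b$.
- (II) Each resource $u$ joins independently with probability $a_u(y_u)$. The platform observes the set $S$ of resources that joined.
- (III) In each period $t$, independently of the past, at most one request arrives. Request $b$ with $t_b=t$ arrives with probability $p_b(x_b)$.
- (IV) The platform immediately rejects the request or assigns a free compatible resource $u\in S$. An assignment earns $w_{ub}+x_b-y_u$, and $u$ becomes free again in period $t_b+c_{ub}$.

OM-CRA with finite menus is the case in which each resource has the single wage $0$ and joins with probability one.

### 3.2 Applications

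**Ride-sharing Platform.** Drivers decide whether to work after seeing their pay per ride, and riders respond to fares. The reward $w_{ub}$ is the negative of the pickup and travel cost.

**Crowdsourcing Platform.** Task holders decide whether to post a task after seeing the fee $-y_u$, and workers respond to the wage $-x_b$. The reward $w_{ub}$ measures the fit between worker and task. Tasks are not reusable, so $c_{ub}=|T|$.

### 3.3 Optimization Problem

We treat the two sides symmetrically. Each node $n\in U\cup B$ has its own set $I_n$ of *options*, one for each menu entry. Option $i$ has a probability $q_i$ and a *price* $\phi_i$, which is the fare at a request and the negative of the wage at a resource. For a set $C$ of nodes, let $I(C)=\bigcup_{n\in C}I_n$.

A *pair* consists of options $i\in I_u$ and $j\in I_b$ with $(u,b)\in E$. Its *margin* and *yield* are
$$m_{ij}=w_{ub}+\phi_i+\phi_j,\qquad \rho_{ij}=q_iq_j(m_{ij})_+ .$$
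Subscripts for pairs and edges are unordered.

A *pricing* $\ell$ selects an option $\ell(n)\in I_n$ at each node. Let $F(\ell)$ be the largest expected reward of an online matching strategy under $\ell$. The problem is
$$\text{(OM-CFW)}\qquad \mathrm{OPT}=\max_\ell F(\ell).$$
An algorithm must output a pricing and a polynomial-time matching strategy.

### 3.4 Parameters

All data are rational numbers written in binary, and $N$ is the input length. In particular, $|E|\le N$ and $q_i\ge2^{-N}$. For $R\ge4$, an instance has *range at most $R$* if $q_i\le Rq_{i'}$ for any two options of the same node. Probabilities at different nodes may differ arbitrarily.

## 4 Proposed Method

### 4.1 Approximation of Objective Function

For $(u,b)\in E$, define the sets of competing neighbors
$$C(b,u)=\{u':(u',b)\in E\},\qquad C(u,b)=\{b':(u,b')\in E,\ t_{b'}\le t_b<t_{b'}+c_{ub'}\}.$$
For a pricing $\ell$, let $\hat f(\ell)$ be the optimal value of
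$$
\begin{aligned}
\max_{\lambda\in[0,1]^E}\quad&\sum_{(u,b)\in E}\rho_{\ell(u)\ell(b)}\lambda_{ub}\\
\text{s.t.}\quad&\sum_{n''\in C(n,n')}q_{\ell(n'')}\lambda_{nn''}\le1\qquad\text{for all adjacent }n,n'.
\end{aligned}\tag{1}
$$
The variable $\lambda_{ub}$ represents the probability of a match given that both endpoints are present. We call the left side of a constraint its *load*.

We analyze (1) through a more general program, with a variable $\lambda_{ij}$ for each pair and a variable $\mu_i$ for each resource option:
$$
\begin{aligned}
\text{(SP)}\quad\max_{\lambda,\mu\ge0}\quad&\sum\rho_{ij}\lambda_{ij}\\
\text{s.t.}\quad&\sum_{i\in I_u}\mu_i=1&&\forall u\in U,\\
&\sum_{j\in I_b}\lambda_{ij}\le\mu_i,\qquad\sum_{j\in I(C(u,b))}q_j\lambda_{ij}\le\mu_i&&\forall(u,b)\in E,\ i\in I_u,\\
&\sum_{u:(u,b)\in E}\ \sum_{i\in I_u}\sum_{j\in I_b}q_i\lambda_{ij}\le1&&\forall b\in B.
\end{aligned}
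$$

**Theorem 1.** *Let $\mathrm{SP}$ be the optimal value of (SP).*

*(a) A policy that fixes wages in advance earns at most $\mathrm{SP}$ in expectation. This holds even if it chooses each period's fares after observing the past and chooses the matching in hindsight.*

*(b) There is a randomized polynomial-time policy that announces wages, observes $S$, announces all fares before the first period, and matches online, with expected reward at least $\mathrm{SP}/4$.*

If every menu has one option, (SP) is (1) and the order of the announcements is irrelevant. This gives the following.

**Corollary 2.** *For every pricing, $\hat f(\ell)/4\le F(\ell)\le\hat f(\ell)$. A polynomial-time strategy achieves the lower bound.*

It therefore suffices to maximize $\hat f$. We use two operations on solutions of (1).

**Lemma 3.** *(a) Let $\tilde\lambda\in[0,1]^E$. Call $(u,b)$ safe if $\tilde\lambda$ satisfies the constraints of (1) for both $C(u,b)$ and $C(b,u)$. Setting $\tilde\lambda$ to zero on all unsafe edges gives a feasible solution.*

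*(b) Let $\lambda$ be feasible. Change the probability and price of node $n$ from $(q,\phi)$ to $(q',\phi')$, and multiply $\lambda$ by $\min\{1,q/q'\}$ on the edges at $n$. The result is feasible. An edge $nn'$ with former margin $m$ and former value $\lambda_{nn'}$ now contributes*
$$\lambda_{nn'}\,q_{\ell(n')}\min\{q,q'\}\,(m+\phi'-\phi)_+ .$$

**Normalization.** Round every probability down to a power of two. Then repeatedly delete an option if another option of the same node has at least its probability and at least its price. By Lemma 3(b), this reduces $\max\hat f$ by a factor of at most four, and restoring the true probabilities never reduces $\hat f(\ell)$.

For the rest of Section 4 we may thus assume $q_i=2^{-s_i}$ for a *level* $s_i\in\{0,\dots,N\}$. Options of one node have distinct levels, and their prices increase with the level.

### 4.2 Semidefinite Relaxation for Bounded Range

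If the range is at most $R$, each normalized menu has at most $k=\lfloor\log R\rfloor+2$ options. Introduce a vector $\boldsymbol h_i$ for each option, and write $\mu_i=\|\boldsymbol h_i\|^2$:
$$
\begin{aligned}
\text{(VP)}\quad\max\quad&\sum\rho_{ij}\lambda_{ij}\\
\text{s.t.}\quad&\sum_{i\in I_n}\mu_i=1,\qquad\boldsymbol h_i^\top\boldsymbol h_{i'}=0&&\forall n,\ \text{distinct }i,i'\in I_n,\\
&0\le\lambda_{ij}\le\min\{\boldsymbol h_i^\top\boldsymbol h_j,\mu_i,\mu_j\}&&\text{for all pairs},\\
&\sum_{j\in I(C(n,n'))}q_j\lambda_{ij}\le\mu_i&&\forall\text{ adjacent }n,n',\ i\in I_n.
\end{aligned}
$$
Its value is at least $\max\hat f$, since we may give one common unit vector to all selected options and the zero vector to the others. As usual, we suppress the arbitrarily small error in solving a semidefinite program.

**Algorithm 1.**

1. Solve (VP). Set $\theta=(\ln k)/8$ and $\nu_i=(\mu_i+1/k)/2$.
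2. Set $\boldsymbol g_i=\boldsymbol h_i/\|\boldsymbol h_i\|$ if $0<\mu_i\le k^{-1/2}$, and $\boldsymbol g_i=\boldsymbol0$ otherwise.
3. Draw one standard Gaussian vector $\boldsymbol G$, and set
$$W_i=\nu_i\exp\big(\sqrt\theta\,\boldsymbol G^\top\boldsymbol g_i-\theta\|\boldsymbol g_i\|^2/2\big),\qquad W(n)=\sum_{i\in I_n}W_i .$$
4. Independently given $\boldsymbol G$, each node $n$ selects option $i$ with probability $W_i/\max\{20,W(n)\}$. A node that selects nothing receives an arbitrary option.

**Theorem 4.** *Algorithm 1, followed by the strategy of Corollary 2, is an $O(\log R/\log\log R)$-approximation for OM-CFW with range at most $R$.*

### 4.3 Reduction to Agreement for Arbitrary Menus

In general, $\log R$ can be polynomial in $N$. We then reduce OM-CFW to a problem in which neighbors only have to make the same choice.

A *key table* consists of $K$ keys and an option $i(n,\kappa)\in I_n$ for each node $n$ and key $\kappa$. Choosing a key at each node defines a pricing. The *agreement value* of the table is the largest value of (1) over all such choices, with $\lambda$ forced to zero on edges whose endpoints have different keys.

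**Lemma 5.** *Given a table with $K$ keys and agreement value $A$, a randomized algorithm running in time polynomial in $N$ and $K$ finds a pricing with $\mathbb E\hat f(\ell)\ge A/(768(1+\log K))$.*

Two facts let us construct good tables. The first is that one option can stand in for all options that reach a given revenue.

**Lemma 6.** *For each node $n$ and $\eta>0$, one can compute in polynomial time an option $\sigma=\sigma_n(\eta)\in I_n$ such that, for every $i\in I_n$ and every real $m$ with $q_im\ge\eta$,*
$$\min\{q_i,q_\sigma\}(m+\phi_\sigma-\phi_i)\ge\eta/2 .$$

For the second fact, let $\rho^*$ be the largest yield, which we may assume is positive. Set $\Delta=\lceil\log N\rceil+3$, and fix a threshold
$$\tau\in\{2^{-d}\rho^*:d=1,\dots,\Delta-2\}.\tag{2}$$
A pair is *relevant* if its yield lies in $[\tau,2\tau]$. Let $L_i$ be the set of levels $s_j$ over all relevant pairs $\{i,j\}$. If $L_i\ne\emptyset$, the *width* of $i$ is $\max L_i-\min L_i$.

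**Lemma 7.** *Fix a node, an integer $\omega\ge2\Delta$, and a block of $\omega$ consecutive integers. At most $6\Delta$ options $i$ of the node have both width in $[\omega,2\omega)$ and a set $L_i$ that meets the block.*

**Algorithm 2.** For every $\tau$ in (2), construct the following tables. Entries left undefined are filled arbitrarily.

- **(T1)** The keys are the levels $0,\dots,N$. Under key $s$, a request receives its option of level $s$, and resource $u$ receives $\sigma_u(2^s\tau)$.
- **(T2)** This is (T1) with resources and requests exchanged.
- **(T3)** There is one table for each $\omega,\omega'\in\{2\Delta,4\Delta,8\Delta,\dots\}$ not exceeding $N$.
  - Cut the request levels into blocks of length $\omega$ and the resource levels into blocks of length $\omega'$. A key consists of one block of each kind.
  - A resource receives a uniformly random option among those with width in $[\omega,2\omega)$ whose set $L_i$ meets the key's request block.
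  - Requests are treated symmetrically, using $\omega'$ and the resource block. All draws are independent.

Apply Lemma 5 to every table, and return the pricing with the largest $\hat f$.

**Theorem 8.** *Algorithm 2, followed by the strategy of Corollary 2, is an $O(\log^6N)$-approximation for OM-CFW with arbitrary finite menus.*

## 5 Hardness of Approximation

### 5.1 Construction

A *sum system* $\Gamma$ is a nonempty list of constraints $\psi(a)+\psi(a')=d$. Here $a$ is a left variable, $a'$ is a right variable, and $d\in\{0,\dots,D\}$. Repetitions are allowed.

Choose a prime $P$ with $|\Gamma|2^D\le P\le|\Gamma|2^{D+1}$. Give each constraint $\gamma=(a,a',d)$ a set $S_\gamma\subseteq\mathbb F_P$ of size $2^d$, with all these sets disjoint. Then build the following instance.

- There is a resource $(a,\boldsymbol\alpha)$ for each left variable $a$ and each $\boldsymbol\alpha\in\mathbb F_P^4$. Resources are not reusable.
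- There is a request $(a',\boldsymbol\alpha')$ for each right variable $a'$ and each $\boldsymbol\alpha'\in\mathbb F_P^4$. Each request has its own period.
- Let $Z=\lceil\log(|U|+|B|)\rceil$. For $\gamma=(a,a',d)$, join $(a,\boldsymbol\alpha)$ to $(a',\boldsymbol\alpha')$ whenever $\boldsymbol\alpha^\top\boldsymbol\alpha'\in S_\gamma$. These *$\gamma$-edges* have reward $1-2Z-d$.
- At every node, price $\phi$ has probability $q(\phi)=1/(1+2^\phi)$.

This logistic curve satisfies the monotone hazard rate assumption of Hikima *et al.* [2022]. The graph has size polynomial in $|\Gamma|$ and $2^D$. Let $M=2^{-2Z}P^7$.

**Lemma 9.** *(a) Suppose a nonnegative integer assignment $\psi$ satisfies $z$ constraints. Giving each copy of a variable $a$ the price $Z+\psi(a)$ yields $\hat f\ge Mz/8$.*

*(b) If no integer assignment satisfies more than $z$ constraints, then all real prices yield $\hat f\le16M(z+1)$.*

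*(c) Suppose each variable has a list of allowed values, and the menus of its copies are that list shifted by $Z$. Suppose all allowed values and right sides are multiples of an integer $H\ge1$. If no allowed assignment satisfies more than $z$ constraints, then every pricing yields*
$$\hat f\le M\big(z+1+2|\Gamma|(H+1)2^{-H}\big).$$

### 5.2 Results

**Theorem 10.** *Assume the Unique Games Conjecture [Khot, 2002]. There is a constant $c>0$ such that, for every sufficiently large fixed $R$, approximating $\mathrm{OPT}$ within $c\log R/\log\log R$ is NP-hard on instances of range at most $R$. Under the same conjecture, every constant ratio is NP-hard when all real prices on the logistic curve are allowed.*

**Theorem 11.** *For arbitrary finite menus, approximating $\mathrm{OPT}$ within any constant is NP-hard. There is also a constant $c>0$ such that no polynomial-time algorithm approximates $\mathrm{OPT}$ within $(\log N)^c$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

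By Corollary 2, the value of a pricing from finite menus can be estimated within a factor of four. The bounds therefore also apply to algorithms that only output prices. For randomized algorithms, replace the complexity assumptions by their bounded-error versions. By Theorem 1(a), the bounds persist when the matching is chosen in hindsight.

## 6 Conclusion

Pricing the second side of an online matching market changes its approximability. For range $R$, the best ratio is $\Theta(\log R/\log\log R)$ under the Unique Games Conjecture. For arbitrary finite menus, it is polylogarithmic in the input length under the assumption of Theorem 11. Announcing wages first and fares second restores a constant guarantee.

The exact exponent of $\log N$ remains open, as does the best ratio when rewards do not depend on the match. We have not optimized the constants.

## 7 Proof

### 7.1 Proof of Theorem 1

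**(a)** We may assume the wages are deterministic. Let $\mu$ be the indicator of the chosen resource options. For the chosen option $i$ of $u$ and each $j\in I_b$, set
$$\lambda_{ij}=\frac{\Pr[(u,b)\text{ is used and }j\text{ was posted}]}{q_iq_j}.$$
Set all other variables $\lambda_{ij}$ to zero.

Given the past and the posting of $j$, request $b$ arrives with probability $q_j$. Hence $q_i\lambda_{ij}\le\Pr[u\in S,\ j\text{ posted}]$, and summing over $j$ gives $\sum_j\lambda_{ij}\le1$.

At most one edge between $u$ and $C(u,b)$ is used, and none is used unless $u\in S$. Thus $\sum_{j\in I(C(u,b))}q_iq_j\lambda_{ij}\le q_i$.

At most one edge at $b$ is used, so $\sum_iq_i\lambda_{ij}\le\Pr[j\text{ posted}]$. Summing over $j\in I_b$ gives the last constraint. The objective is at least the policy's expected reward.

**(b)** Take an optimal solution with $\lambda_{ij}=0$ whenever $\rho_{ij}=0$. Each resource $u$ independently draws $\ell(u)$ from $\mu$. After observing $S$, define for $(u,b)\in E$ and $j\in I_b$
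$$o_{uj}=\mathbf 1[u\in S]\frac{\lambda_{\ell(u)j}}{\mu_{\ell(u)}},\qquad O_b=\sum_{u}\sum_{j\in I_b}o_{uj},\qquad z_{ub}=\sum_{j\in I_b}\frac{q_jo_{uj}}{\max\{1,O_b\}} .$$
The constraints give $\sum_{j\in I_b}o_{uj}\le1$, $\ \mathbb EO_b\le1$, and $\sum_{b'\in C(u,b)}z_{ub'}\le1$.

For each $b$ independently, draw $(u,j)$ with probability $o_{uj}/\max\{1,O_b\}$ and post fare $j$. If nothing is drawn, post any fare and reject $b$. If $b$ arrives and its drawn resource $u$ is free, match them with probability $1/(2\beta_{ub})$, where
$$\beta_{ub}=1-\frac12\sum_{b'\in C(u,b):\,t_{b'}<t_b}z_{ub'}\ \ge\ \frac12 .$$

Condition on the wages and on $S$. We claim by induction on time that $(u,b)$ is used at fare $j$ with probability $q_jo_{uj}/(2\max\{1,O_b\})$. The earlier matches that would occupy $u$ at time $t_b$ are mutually exclusive. By the induction hypothesis, a resource $u\in S$ is therefore free with probability $\beta_{ub}$. This event is independent of the draws and the arrival for period $t_b$, which proves the claim.

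Finally, $\max\{1,O_b\}\le1+\sum_{u'\ne u}\sum_{j\in I_b}o_{u'j}$. The right side has mean at most two and is independent of the wage and presence of $u$. By Jensen's inequality, each pair $\{i,j\}$ is used with probability at least $q_iq_j\lambda_{ij}/4$. ∎

### 7.2 Proof of Lemma 3

**(a)** At a request with a safe edge, the constraint already holds. At a request without one, the new load is zero.

For the constraint of $C(u,b)$, let $b^*$ be a latest request in $C(u,b)$ whose edge to $u$ is safe. If there is none, the new load is zero. Otherwise, every $b'\in C(u,b)$ with a safe edge to $u$ satisfies
$$t_{b'}\le t_{b^*}\le t_b<t_{b'}+c_{ub'},$$
so $b'\in C(u,b^*)$. The new load is at most the old load of $C(u,b^*)$, which is at most one.

**(b)** Loads at $n$ do not increase. At a neighbor $n'$, the term $q\lambda_{nn'}$ becomes $\min\{q,q'\}\lambda_{nn'}$. Substitution gives the stated contribution. ∎

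### 7.3 Proof of Theorem 4

For each pair, let
$$P_{ij}=\mathbb E[W_iW_j]=\nu_i\nu_j\exp(\theta\,\boldsymbol g_i^\top\boldsymbol g_j).$$
We first show that
$$P_{ij}\ge\theta\lambda_{ij}/k.\tag{3}$$
Assume $\lambda_{ij}>0$, so that $\mu_i,\mu_j>0$. If both are at most $k^{-1/2}$, then
$$\nu_i\nu_j\ge\frac{\sqrt{\mu_i\mu_j}}{k},\qquad\exp(\theta\,\boldsymbol g_i^\top\boldsymbol g_j)\ge\theta\,\boldsymbol g_i^\top\boldsymbol g_j\ge\frac{\theta\lambda_{ij}}{\sqrt{\mu_i\mu_j}},$$
and (3) follows. If instead, say, $\mu_i>k^{-1/2}$, then $\boldsymbol g_i=\boldsymbol0$ and $P_{ij}\ge\mu_i\mu_j/4\ge\lambda_{ij}/(4\sqrt k)$. This gives (3) because $\ln k\le2\sqrt k$.

When the endpoints of an edge select $i$ and $j$, give it the tentative value
$$\tilde\lambda_{ij}=\frac{\theta\lambda_{ij}}{2kP_{ij}}\le\frac12 .$$
Edges at a node that selected nothing receive zero.

Fix a pair $i\in I_u$, $j\in I_b$. Let $Q$ be the probability measure with density $W_iW_j/P_{ij}$ relative to the original one. Under $Q$, the vector $\boldsymbol G$ is Gaussian with mean $\sqrt\theta(\boldsymbol g_i+\boldsymbol g_j)$ and identity covariance. For every option $l$,
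$$\mathbb E_QW_l=\nu_l\exp\big(\theta\,\boldsymbol g_l^\top(\boldsymbol g_i+\boldsymbol g_j)\big).\tag{4}$$

*Total weights.* The nonzero vectors $\boldsymbol g_l$ at a node $n$ are orthonormal, and $\|\boldsymbol g_i+\boldsymbol g_j\|^2\le4$. Hence the exponent in (4) exceeds one for at most $4\theta^2$ options of $n$. Each of these has $\nu_l\le k^{-1/2}=e^{-4\theta}$ and exponent at most $2\theta$. Since $\sum_{l\in I_n}\nu_l\le1$,
$$\mathbb E_QW(n)\le e+4\theta^2e^{-2\theta}\le e+4e^{-2}<3.3 .$$
By Markov's inequality, $W(u)\le20$ and $W(b)\le20$ except with $Q$-probability at most $0.33$.

*Loads.* Let
$$X_u=\sum_{l\in I(C(u,b)\setminus\{b\})}\mathbf 1[l\text{ is selected}]\,q_l\tilde\lambda_{il}.$$
This is the load from the other edges when $u$ selects $i$. Given $\boldsymbol G$, option $l$ is selected with probability at most $W_l/20$. By (4), $\mathbb E_QW_l/P_{il}\le e^\theta/\nu_i$. Therefore
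$$\mathbb E_QX_u\le\frac{\theta e^\theta}{40k\nu_i}\sum_lq_l\lambda_{il}\le\frac{\theta e^\theta}{20k}\le\frac1{160},$$
using the last constraint of (VP), $\mu_i\le2\nu_i$, and $\ln k\le k^{7/8}$. Thus $Q[X_u>1/2]\le1/80$. The same holds for the analogous load $X_b$.

*Conclusion.* The event
$$\mathcal E=\{W(u),W(b)\le20,\ \ X_u,X_b\le1/2\}$$
has $Q$-probability at least $1/2$. It depends only on $\boldsymbol G$ and on the selections of nodes other than $u$ and $b$. Consequently,
$$\Pr[i,j\text{ are selected and }(u,b)\text{ is safe}]\ge\frac{\mathbb E[W_iW_j\mathbf 1_{\mathcal E}]}{400}\ge\frac{P_{ij}}{800}.$$
Lemma 3(a) now gives
$$\mathbb E\hat f(\ell)\ge\frac{\theta}{1600k}\sum\rho_{ij}\lambda_{ij}=\Omega\Big(\frac{\log k}{k}\Big)\max\hat f .$$
Normalization and Corollary 2 each lose a factor of at most four. ∎

### 7.4 Proof of Lemma 5

Let $\rho_{ub\kappa}$ be the yield of $(u,b)$ when both endpoints use key $\kappa$. Maximize $\sum\rho_{ub\kappa}\lambda_{ub\kappa}$ over $\lambda,\mu\ge0$ subject to
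$$\sum_\kappa\mu_{n\kappa}=1,\qquad\lambda_{ub\kappa}\le\min\{\mu_{u\kappa},\mu_{b\kappa}\},\qquad\sum_{n''\in C(n,n')}q_{i(n'',\kappa)}\lambda_{nn''\kappa}\le\mu_{n\kappa}.$$
This linear program has value at least $A$.

Let $\nu_{n\kappa}$ be the smallest power of two that is at least $\max\{\mu_{n\kappa},1/K\}$. Then $\sum_\kappa\nu_{n\kappa}\le4$, and $\nu$ takes at most $1+\log K$ values. Group the variables $\lambda_{ub\kappa}$ by $\max\{\nu_{u\kappa},\nu_{b\kappa}\}$. Keep the group with the largest objective contribution, let $\varepsilon$ be its common maximum, and set all other $\lambda_{ub\kappa}$ to zero.

Activate each key independently with probability $\varepsilon/16$. For each active key $\kappa$, every node with $\nu_{n\kappa}\le\varepsilon$ independently marks $\kappa$ with probability $\nu_{n\kappa}/\varepsilon$. A node with exactly one mark takes that key. The other nodes receive arbitrary options. If $u$ and $b$ both take $\kappa$, give their edge the tentative value
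$$\tilde\lambda_{ub}=\frac{\varepsilon\lambda_{ub\kappa}}{16\nu_{u\kappa}\nu_{b\kappa}}\le\frac1{16}.$$
All other edges receive zero.

Fix a variable $\lambda_{ub\kappa}>0$. Both endpoints mark $\kappa$ with probability $\nu_{u\kappa}\nu_{b\kappa}/(16\varepsilon)$. Condition on this event. The probability that either endpoint marks another key is at most $2\cdot4/16=1/2$. Counting every other neighbor that marks $\kappa$, the expected additional load on $C(u,b)$ is at most
$$\sum_{b'\in C(u,b)\setminus\{b\}}\frac{\nu_{b'\kappa}}{\varepsilon}\cdot q_{i(b',\kappa)}\cdot\frac{\varepsilon\lambda_{ub'\kappa}}{16\nu_{u\kappa}\nu_{b'\kappa}}\le\frac{\mu_{u\kappa}}{16\nu_{u\kappa}}\le\frac1{16}.$$
It exceeds $15/16$ with probability at most $1/15$, and the same holds at $b$.

Thus, with conditional probability at least $1/2-2/15>1/3$, both endpoints take $\kappa$ and the edge is safe. Its expected contribution is at least $\rho_{ub\kappa}\lambda_{ub\kappa}/768$. Summing and applying Lemma 3(a) proves the lemma. ∎

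### 7.5 Proof of Lemma 6

Let $c=\max_{i\in I_n}(\phi_i-\eta/q_i)$. Let $\sigma$ be the highest-priced option with $q_\sigma(\phi_\sigma-c)\ge\eta/2$. It exists because an option attaining $c$ qualifies.

Suppose $q_im\ge\eta$. Then $\phi_i-m\le c$. If $\phi_i\le\phi_\sigma$, then $q_\sigma\le q_i$ and
$$q_\sigma(m+\phi_\sigma-\phi_i)\ge q_\sigma(\phi_\sigma-c)\ge\eta/2 .$$
Otherwise $q_i<q_\sigma$, and the choice of $\sigma$ gives $q_i(\phi_i-c)<\eta/2$. Since $\phi_\sigma>c$,
$$q_i(m+\phi_\sigma-\phi_i)\ge q_im-q_i(\phi_i-c)\ge\eta/2 .\qquad∎$$

### 7.6 Proof of Lemma 7

We first show that the relevant pairs at a node form a staircase. For options $i,i'$ of one node with nonempty $L_i$ and $L_{i'}$,
$$s_{i'}\ge s_i+\Delta\quad\Longrightarrow\quad\max L_{i'}<\min L_i+\Delta.\tag{5}$$
Take relevant pairs $\{i,j\}$ and $\{i',j'\}$, possibly on different edges. Both have positive margins, and $\rho^*<2^{\Delta-1}\tau$ by (2).

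If $\phi_{i'}-\phi_i\le m_{i'j'}/2$, then $\rho_{ij'}\ge2^{\Delta-1}\rho_{i'j'}>\rho^*$, which is impossible. Hence
$$m_{i'j}=m_{ij}+\phi_{i'}-\phi_i>m_{i'j'}/2,$$
and so
$$\rho^*\ge\rho_{i'j}\ge2^{s_{j'}-s_j-1}\rho_{i'j'}\ge2^{s_{j'}-s_j-1}\tau .$$
Thus $s_{j'}-s_j<\Delta$, which proves (5).

Now take the options counted in the lemma whose levels lie in one residue class modulo $\Delta$, and order them by level. For consecutive options $i,i'$, (5) gives
$$\min L_{i'}\le\max L_{i'}-\omega<\min L_i+\Delta-\omega\le\min L_i-\omega/2 .$$
Each $L_i$ meets the block and has diameter less than $2\omega$. All these minima therefore lie in an interval of length less than $3\omega$. So each residue class contains at most six options. ∎

### 7.7 Proof of Theorem 8

Let $\ell^*$ maximize $\hat f$, with value $f^*$ and optimal solution $\lambda^*$ of (1). The *value* of an edge set means its contribution to this solution.

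Using a single edge shows that $f^*\ge\rho^*$. Edges of yield less than $\rho^*/(2N)$ have total value at most $\rho^*/2$. Hence, for some $\tau$ in (2), the edges whose pairs under $\ell^*$ are relevant have value at least $f^*/(2\Delta)$.

Call an option *narrow* if its width is less than $2\Delta$. Among the relevant edges, one of the following three sets has value $f'\ge f^*/(6\Delta)$.

**Case 1: edges whose resource option is narrow.** Use (T1). Each request takes the level of its option under $\ell^*$ as its key, and so retains that option.

At each resource, the edges of this case lead to requests of at most $2\Delta$ levels. Let the resource take as its key the level $s$ that carries the most value, and keep only the edges to that level. The kept edges have value at least $f'/(2\Delta)$.

On a kept edge with original pair $\{i,j\}$, we have $q_im_{ij}=2^s\rho_{ij}\ge2^s\tau$. Replace $i$ by $\sigma_u(2^s\tau)$. By Lemmas 3(b) and 6, the edge contributes at least $\lambda^*_{ub}\tau/2\ge\lambda^*_{ub}\rho_{ij}/4$. The agreement value is therefore at least $f'/(8\Delta)$.

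**Case 2: edges whose request option is narrow.** The same argument applies to (T2).

**Case 3: edges with neither option narrow.** There are $O(\log^2N)$ choices of $(\omega,\omega')$. For one of them, the edges with resource width in $[\omega,2\omega)$ and request width in $[\omega',2\omega')$ have value $\Omega(f'/\log^2N)$. Use the corresponding table (T3).

Let each endpoint $n$ of these edges choose a key as follows, independently of the table and of the other nodes. On its own side it takes the block containing $s_{\ell^*(n)}$. On the other side it takes a uniformly random block among those that meet $L_{\ell^*(n)}$. There are at most three such blocks.

Consider one of these edges. With probability at least $1/9$, both endpoints choose the key containing their two levels under $\ell^*$. Both options under $\ell^*$ are eligible for that key. By Lemma 7, the table assigns both of them with probability at least $(6\Delta)^{-2}$.

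Keep $\lambda^*$ on the edges for which all of this happens, and put zero elsewhere. This is feasible because the endpoints of every kept edge use their options under $\ell^*$. The expected agreement value is $\Omega(f'/(\Delta^2\log^2N))$.

In every case, one of the tables has expected agreement value $\Omega(f^*/\log^5N)$. Each table has at most $(N+1)^2$ keys, so Lemma 5 loses a further factor of $O(\log N)$. Normalization and Corollary 2 lose only constants. ∎

### 7.8 Proof of Lemma 9

We use the standard character bound: for $X,X'\subseteq\mathbb F_P^4$ and $\xi\in\mathbb F_P$,
$$\Big|\#\{(\boldsymbol\alpha,\boldsymbol\alpha')\in X\times X':\boldsymbol\alpha^\top\boldsymbol\alpha'=\xi\}-\frac{|X||X'|}{P}\Big|\le P^2\sqrt{|X||X'|}.\tag{6}$$
To see it, expand the indicator of the equation in additive characters. The trivial character gives the main term. For each other character $\chi$, the matrix $(\chi(\boldsymbol\alpha^\top\boldsymbol\alpha'))$ has orthogonal rows of norm $P^2$, and thus operator norm $P^2$.

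By (6), a constraint $\gamma$ with right side $d$ has between $2^{d-1}P^7$ and $2^{d+1}P^7$ edges.

**(a)** All probabilities are at most $2^{-Z}$, so $\lambda\equiv1$ is feasible. An edge of a satisfied constraint has margin one. Since $q(\phi)\ge2^{-\phi-1}$ for $\phi\ge0$, its yield is at least $2^{-2Z-d-2}$. Each satisfied constraint therefore contributes at least $M/8$.

**(b)** Label a node of price $\phi$ with the integer $\lfloor\phi-Z\rfloor$. The *offset* of a $\gamma$-edge is the sum of its two labels minus $d$. Let $\pi_\gamma(j)$ be the probability that independent uniform copies of the two variables of $\gamma$ have labels summing to $d+j$.

Apply (6) to each pair of label classes with this sum and to each $\xi\in S_\gamma$. By Cauchy–Schwarz, the terms $\sqrt{|X||X'|}$ sum to at most $P^4$ over the pairs of classes. So at most $2^d(P^7\pi_\gamma(j)+P^6)$ of the $\gamma$-edges have offset $j$.

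Choose a random copy of each variable, take its label, and subtract $j$ on the right side. This is an integer assignment, so $\sum_\gamma\pi_\gamma(j)\le z$. Since $|\Gamma|\le P$,
$$\sum_\gamma2^{-2Z-d}\,\#\{\gamma\text{-edges of offset }j\}\le M(z+1).\tag{7}$$

An edge of offset $j$ has margin less than $j+3$. Because $q(\phi)\le2^{-\phi}$, its yield is at most $2^{-2Z-d}(j+3)_+2^{-j}$. The value $\hat f$ is at most the sum of all yields, and $\sum_{j\ge-2}(j+3)2^{-j}=16$. This proves (b).

**(c)** Every offset $j$ is now a multiple of $H$, and the margin is exactly $j+1$. Negative offsets yield nothing. For $j=0$, the proof of (7) uses only allowed assignments, so these edges yield at most $M(z+1)$ in total.

For $j\ge H$, an edge yields at most $2^{-2Z-d}(H+1)2^{-H}$. Summing over at most $2^{d+1}P^7$ edges per constraint gives the last term. ∎

### 7.9 Proof of Theorem 10

We use the following result of Khot *et al.* [2007]. Assume the Unique Games Conjecture, and fix an integer $k\ge2$, $\zeta\in(0,1)$, and $\varepsilon>0$. Given equations of the form $\psi(a)-\psi(a')\equiv d\pmod k$, it is NP-hard to distinguish between two cases:

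- some assignment satisfies a fraction of at least $\zeta+(1-\zeta)/k-\varepsilon$;
- every assignment satisfies a fraction of at most $k^{-(1-\zeta)/(1+\zeta)}+\varepsilon$.

Weights on equations can be replaced by repetitions, with an error absorbed in $\varepsilon$.

Take $k=\lfloor\log R\rfloor\ge3$ and $\zeta=1/\ln k$. Then $k^{-(1-\zeta)/(1+\zeta)}\le e^2/k$. For small $\varepsilon$, the two fractions are at least $1/\ln k$ and at most $8/k$. Let $z_0$ be the number of equations. By repeating them we may assume $z_0\ge k$.

Discard the unsatisfiable equations with $a=a'$ and $d\not\equiv0$. Give each variable a left and a right version. Replace each equation, written with $d\in\{0,\dots,k-1\}$, by the two integer constraints
$$\psi(a_{\rm left})+\psi(a'_{\rm right})=d,\qquad\psi(a_{\rm left})+\psi(a'_{\rm right})=d+k .$$
Apply the construction of Section 5.1 with the menu $\{Z,\dots,Z+k-1\}$ at every node. The range is at most $2^{k-1}\le R$, and the reduction is polynomial for fixed $R$.

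In the first case, assign $\psi(a)\bmod k$ to $a_{\rm left}$ and $(-\psi(a))\bmod k$ to $a_{\rm right}$. Each satisfied equation gives one satisfied constraint. Lemma 9(a) and Corollary 2 give
$$\mathrm{OPT}\ge\frac{Mz_0}{32\ln k}.$$

In the second case, suppose an integer assignment satisfies $z$ constraints. They come from $z$ different equations. Give each original variable independently the value $\psi(a_{\rm left})$ or $-\psi(a_{\rm right})$, each with probability $1/2$. Each of the $z$ equations then holds modulo $k$ with probability at least $1/4$, so $z\le32z_0/k$. By Lemma 9(b), even over all real prices,
$$\mathrm{OPT}\le16M\Big(\frac{32z_0}{k}+1\Big)\le\frac{528Mz_0}{k}.$$

The gap is $\Omega(k/\log k)=\Omega(\log R/\log\log R)$. Since $k$ is an arbitrarily large constant, the statement for real prices follows as well. ∎

### 7.10 Proof of Theorem 11

The PCP theorem and parallel repetition [Arora *et al.*, 1998; Raz, 1998] give a constant $c_0\in(0,1]$ with the following property. For each $r\ge1$, a 3SAT formula of size $n$ can be transformed in time $n^{O(r)}$ into a bipartite system of two-variable tests with at most $k=7^r$ labels per variable. If the formula is satisfiable, all tests can be passed. Otherwise, at most a $2^{-c_0r}$ fraction can be passed. Let $z_0$ be the number of tests, repeated if necessary so that $z_0\ge k$.

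Set $H=k$. Encode left label $i\in\{0,\dots,k-1\}$ as the value $Hi$, and right label $j$ as $Hkj$. These are the allowed values. For each test and each pair $(i,j)$ that it accepts, create a constraint with right side $H(i+kj)$.

This sum determines $(i,j)$. An allowed assignment therefore satisfies exactly as many constraints as it passes tests. Moreover, $D<k^3$ and $|\Gamma|\le k^2z_0$.

If the formula is satisfiable, Lemma 9(a) and Corollary 2 give $\mathrm{OPT}\ge Mz_0/32$. Otherwise, Lemma 9(c) gives
$$\mathrm{OPT}\le Mz_0\big(2^{-c_0r}+k^{-1}+2k^2(k+1)2^{-k}\big)=O(2^{-c_0r})\,Mz_0 .$$
The gap is $\Omega(2^{c_0r})$, and the reduction takes time polynomial in $n^r$ and $2^{k^3}$. Constant $r$ proves the first statement.

For the second, take $r=\lfloor\frac13\log_7\log n\rfloor$. Then $2^{k^3}\le n$ and $N\le n^{O(\log\log n)}$. The gap is $(\log n)^{\Omega(1)}$, which exceeds $(\log N)^c$ for some fixed $c>0$ and all large $n$. ∎
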